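# Optimal Error Bounds of Orthogonal Matching Pursuit for Group Sparse Recovery with Unequal Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao, Wei, Ye and Xing proved error bounds for Group Orthogonal Matching Pursuit (GOMP) under a group restricted isometry property (GRIP) of order proportional to $k\alpha$, where $k$ is the sparsity and $\alpha$ is the largest group size. We show that order proportional to $k$ suffices once the greedy step is normalized by the group sizes. The upper isometry bound is needed only on single groups, and the approximation norm need not be decomposable. The instance optimality constant also improves: its excess over one is divided by $\sqrt k$. We prove lower bounds, valid for all decoders, of the same form as our four error constants. Finally, we give a group structure for which the normalized algorithm needs $O(k)$ Gaussian measurements, whereas the GOMP needs at least a constant multiple of $k^2$.

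**Keywords:** compressed sensing; group orthogonal matching pursuit; unequal groups; one-sided restricted isometry property; instance optimality; lower bounds

**MSC:** 41A65; 41A25; 94A12

## 1. Introduction

The nonzero entries of a signal often occur in prescribed groups, whose sizes may differ widely. This article studies how accurately a greedy algorithm can recover such signals, and what must be assumed about the measurements. We start with the notation and the known results.

A signal $x\in\mathbb R^n$ is observed through
$$y=\Phi x+e, \tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ and $e$ is noise. A decoder is any map $\Delta:\mathbb R^m\to\mathbb R^n$. Let $\mathcal G=\{G_1,\dots,G_g\}$ be a partition of $[n]=\{1,\dots,n\}$, and put $\alpha=\max_i|G_i|$. We write $x[i]$ and $\Phi[i]$ for the subvector and the column submatrix indexed by $G_i$, and $\mathrm{Gsupp}(x)=\{i:x[i]\ne0\}$. For $S\subseteq[g]$, the vector $x_S$ agrees with $x$ on the groups indexed by $S$ and vanishes elsewhere.

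**Definition 1.** *Given weights $\omega_1,\dots,\omega_g>0$, put $\omega(S)=\sum_{i\in S}\omega_i$ and $\bar\omega=\max_i\omega_i$. For real $k\ge0$ and a norm $\|\cdot\|_A$, define*
$$\Sigma_k=\{z:\omega(\mathrm{Gsupp}(z))\le k\},\qquad \sigma_k(x)_A=\min_{\omega(S)\le k}\|x-x_S\|_A .$$
*For the norm $\|x\|_\omega=\sum_i\sqrt{\omega_i}\,\|x[i]\|_2$ we write $\sigma_k(x)_\omega$.*

The *size weights* $\omega_i=|G_i|$ give the group $k$-sparse vectors of Ahsen and Vidyasagar [1]. For these weights we also write $\sigma_{k,\mathcal G}(x)_A$. The GRIP constant $\delta_k$ is the least $\delta$ such that $\big|\|\Phi z\|_2^2-\|z\|_2^2\big|\le\delta\|z\|_2^2$ for all group $k$-sparse $z$.

**Definition 2.** *A norm is decomposable if $\|v\|_A=\sum_i\|v_{\{i\}}\|_A$ for all $v$. It is monotone if $\|u\|_A\le\|v\|_A$ whenever $u[i]=t_iv[i]$ with $t_i\in[0,1]$ for all $i$.*

Decomposable norms are monotone, and so are all $l_p$-norms. We look for decoders such that, for all $x$ and $e$,
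$$\|\Delta(\Phi x+e)-x\|_2\le D_1\sigma_k(x)_A+D_2\|e\|_2, \tag{2}$$
$$\|\Delta(\Phi x+e)-x\|_A\le D_3\sigma_k(x)_A+D_4\|e\|_2. \tag{3}$$

For norm minimization, estimates of this kind were obtained in Refs. [1,2], and weighted versions in Refs. [3,4]. For Orthogonal Matching Pursuit (OMP), Zhang [5] proved stable recovery in $O(k)$ iterations under the restricted isometry property (RIP). Xu [6] deduced instance optimality, Cohen, Dahmen and DeVore [7] treated Hilbert spaces, and Wang and Shim [8] lowered the number of iterations.

Shao, Wei, Ye and Xing [9] carried this theory over to the GOMP. Let $c$ and $d$ be the minimum and the maximum of $\|z\|_A/\|z\|_2$ over nonzero group $k$-sparse $z$. Their main result is the following.

**Theorem 1** ([9], Theorem 2). *Let $\alpha\le k$, let $\|\cdot\|_A$ be decomposable, and let $0<\delta\le1$, $\beta=\lceil16+15\delta\rceil$, $\theta=1+\sqrt{11+20\delta}$. If*
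$$\delta_{k\alpha}+(1+\delta)\delta_{\beta k\alpha}\le\delta, \tag{4}$$
*then the GOMP with $(\beta-1)k$ iterations satisfies (2) and (3), for $\sigma_{k,\mathcal G}$, with*
$$D_1=\frac{(1+\delta)\theta+1}{c},\qquad D_2=\theta\sqrt{1+\delta},$$
$$D_3=1+\frac dc(1+\delta)\theta\sqrt{2\beta\alpha-1},\qquad D_4=d\,\theta\sqrt{(2\beta\alpha-1)(1+\delta)}.$$

The order in (4) can be quadratic in $k$. Moreover, for the $l_1$-norm, $D_3$ grows like $\sqrt{k\alpha}$. To improve both, we use the following weighted GOMP (WGOMP).

---
**Algorithm 1** $\mathrm{WGOMP}_M(y)$

**Input:** $\Phi$, $y$, the groups, the weights, and a budget $M>0$.

**Initialization:** $l=0$, $I_0=\emptyset$, $x^0=0$, $r^0=y$.

**While** $\omega(I_l)<M$ and $\Phi^*r^l\neq0$:

1. Let $i_{l+1}$ be the first index maximizing $\|\Phi[i]^*r^l\|_2^2/\omega_i$, and put $I_{l+1}=I_l\cup\{i_{l+1}\}$.
2. Let $x^{l+1}$ minimize $\|y-\Phi z\|_2$ subject to $\mathrm{Gsupp}(z)\subseteq I_{l+1}$.
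3. Put $r^{l+1}=y-\Phi x^{l+1}$ and increase $l$ by one.

**Output:** $x^l$.

---

For $\omega_i\equiv1$ this is the GOMP with empty initial set and at most $\lceil M\rceil$ iterations. Selection by gain per unit cost is not new. It appears in the StructOMP of Huang, Zhang and Metaxas [10], whose general estimate needs a budget growing with the logarithm of the required accuracy, and in Ref. [11]. Our contribution is the error analysis, which uses the following hypothesis.

**Definition 3.** *Let $0<\mu\le L$. The matrix $\Phi$ has the one-sided GRIP of order $K$ with constants $(\mu,L)$ if*
$$\|\Phi z\|_2^2\ge\mu\|z\|_2^2\quad(z\in\Sigma_K),\qquad \|\Phi[i]\|_{2\to2}^2\le L\quad(i\in[g]).$$
*We then write $\kappa=L/\mu$.*

The approximation norm enters only through the numbers
$$\Gamma_t=\max_{v\ne0}\frac{\sigma_t(v)_\omega}{\|v\|_A},\qquad d_t=\max_{0\ne z\in\Sigma_t}\frac{\|z\|_A}{\|z\|_2}.$$

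We can now state our main result.

**Theorem 2.** *Let $\bar\omega\le k\le s$. Suppose that $\Phi$ has the one-sided GRIP of order $15\kappa s$ with constants $(\mu,L)$. Then, for all $x$ and $e$, the vector $x^*=\mathrm{WGOMP}_{8\kappa s}(\Phi x+e)$ satisfies*
$$\|x^*-x\|_2\le\sqrt{\frac3{2s}}\;\sigma_s(x)_\omega+\frac2{\sqrt\mu}\|e\|_2. \tag{5}$$
*Moreover:*

*(i) For every norm $\|\cdot\|_A$, inequality (2) holds with*
$$D_1=\sqrt{\frac3{2s}}\;\Gamma_{s-k},\qquad D_2=\frac2{\sqrt\mu}.$$

*(ii) For every monotone norm, inequality (3) holds with $D_3=1+d_{10\kappa s}D_1$ and $D_4=d_{10\kappa s}D_2$.*

*(iii) Let the norm be decomposable, and replace $x^*$ by $x^*_S$, where $S$ attains $\sigma_k(x^*)_A$. Then (3) holds with $D_3=1+3d_kD_1$ and $D_4=3d_kD_2$.*

The vector $x^*$ is computed without knowledge of the norm or the noise level, and $\kappa$ may be arbitrarily large. For $\|\cdot\|_A=\|\cdot\|_\omega$, part (iii) gives $D_3\le1+4\sqrt{k/s}$. Theorem 4 below gives lower bounds of the same form as (i) and (iii) for every decoder.

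In the setting of Theorem 1 we obtain the following.

**Corollary 1.** *Let $\alpha,k,\delta,\beta$ and $\|\cdot\|_A$ be as in Theorem 1.*

*(a) If $\delta_k+(1+\delta)\delta_{\beta k}\le\delta$, then $\mathrm{WGOMP}_{8(1+\delta)k}$ with the size weights satisfies (2) and (3) with*
$$D_1=\frac1c\sqrt{\frac{3\alpha}{2k}},\quad D_2=2\sqrt{1+\delta},\quad D_3=1+\frac dc\sqrt{\frac{30(1+\delta)\alpha}{k}},\quad D_4=9(1+\delta)d.$$

*(b) If (4) holds, then the GOMP with $\lceil8(1+\delta)k\rceil$ iterations satisfies (2) and (3), for $\sigma_{k,\mathcal G}$, with $D_2,D_3$ as in (a) and*
$$D_1=\frac1c\sqrt{\frac3{2k}},\qquad D_4=9(1+\delta)d\sqrt\alpha .$$

Part (a) deletes $\alpha$ from the hypothesis (4). At the same time, it divides $D_1$, $D_2$, $D_3-1$ and $D_4$ by at least $4\sqrt{k/\alpha}$, $2$, $4\sqrt k$ and $2\sqrt\alpha$, respectively. Part (b) keeps the algorithm and the hypothesis of Theorem 1 and gains a factor $\sqrt k$ in both $D_1$ and $D_3-1$. Section 3.2 shows that $\alpha$ cannot be deleted from (4) for the GOMP itself.

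A lower isometry bound is known to be necessary for robust decoding [12]. Hence Theorem 2 applies whenever any robust decoder exists, at a proportionally smaller sparsity level.

**Corollary 2.** *Suppose that $\|\Phi[i]\|_{2\to2}\le1$ for all $i$. Suppose also that some decoder satisfies $\|\Delta(\Phi z+e)-z\|_2\le D\|e\|_2$ for all $z\in\Sigma_K$ and all $e$, where $D\ge1$. If $s=K/(15D^2)\ge\bar\omega$, then for all $x$ and $e$,*
$$\|\mathrm{WGOMP}_{8K/15}(\Phi x+e)-x\|_2\le\sqrt{3/(2s)}\,\sigma_s(x)_\omega+2D\|e\|_2 .$$

Singleton groups with unit weights give the following special case of (5).

**Corollary 3** (Conventional sparsity). *Suppose that the columns of $\Phi$ have norm at most one, and that $\|z\|_2^2\le\kappa\|\Phi z\|_2^2$ whenever $z$ has at most $15\kappa k$ nonzero entries. Then the output $x^*$ of the OMP with $\lceil8\kappa k\rceil$ iterations satisfies*
$$\|x^*-x\|_2\le\sqrt{3/(2k)}\,\sigma_k(x)_1+2\sqrt\kappa\,\|e\|_2 .$$

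Under the two-sided RIP, a bound of this type is due to Xu [6]. The weaker conditions used here are of the kind under which Lecué and Mendelson [13] analyzed Basis Pursuit. They showed that such conditions hold with the optimal order of measurements for heavy-tailed matrices that fail the RIP.

Section 2 derives Theorem 2 and its corollaries from a residual estimate, Theorem 3. Section 3 contains the lower bounds and the comparison with the GOMP, and Section 4 concludes. Appendix A proves three lemmas, and Appendix B proves Theorem 3.

## 2. Proof of Theorem 2

The following estimate treats the head and the tail of the signal differently. The head uses up a fixed part of the budget, and the tail is measured only in $\|\cdot\|_\omega$.

**Theorem 3.** *Let $y=\Phi x+e$, $T\subseteq[g]$, $\sigma=\|x-x_T\|_\omega$, $R>0$ and $M>4\kappa\omega(T)$. Suppose that $\Phi$ has the one-sided GRIP of order $M+\omega(T)+R+2\bar\omega$ with constants $(\mu,L)$. Then $x^*=\mathrm{WGOMP}_M(y)$ satisfies*
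$$\|y-\Phi x^*\|_2^2\le\|e\|_2^2+\frac{L\sigma^2}{R}+\frac{4L\sigma^2}{M-4\kappa\omega(T)} \tag{6}$$
*and*
$$\mu\|x-x^*\|_2^2\le\|\Phi(x-x^*)\|_2^2+\frac{L\sigma^2}R. \tag{7}$$

For $T=\emptyset$, the last term of (6) has the form of the classical greedy rate of Barron, Cohen, Dahmen and DeVore [14].

**Proof of Theorem 2.** Let $T$ attain $\sigma=\sigma_s(x)_\omega$, and take $M=8\kappa s$ and $R=4\kappa s$. Then
$$M+\omega(T)+R+2\bar\omega\le12\kappa s+3s\le15\kappa s,\qquad M-4\kappa\omega(T)\ge4\kappa s,$$
so Theorem 3 applies. Put $h=x-x^*$. By (6),
$$\|\Phi h\|_2\le\|y-\Phi x^*\|_2+\|e\|_2\le2\|e\|_2+\sqrt{\frac{5\mu}{4s}}\,\sigma .$$
Inequality (7) and the triangle inequality in $\mathbb R^2$ now give
$$\|h\|_2\le\left[\Big(\frac{2\|e\|_2}{\sqrt\mu}+\sqrt{\frac5{4s}}\,\sigma\Big)^2+\frac{\sigma^2}{4s}\right]^{1/2}\le\frac{2\|e\|_2}{\sqrt\mu}+\sqrt{\frac3{2s}}\,\sigma ,$$
which is (5). In the rest of the proof, $\Lambda$ is a set attaining $\sigma_k(x)_A$.

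(i) The union of $\Lambda$ with a set of weight at most $s-k$ has weight at most $s$. Therefore
$$\sigma_s(x)_\omega\le\sigma_{s-k}(x-x_\Lambda)_\omega\le\Gamma_{s-k}\,\sigma_k(x)_A,$$
and (i) follows from (5).

(ii) Let $U=\Lambda\cup\mathrm{Gsupp}(x^*)$. Then $\omega(U)\le k+M+\bar\omega\le10\kappa s$ and $h=x_{U^c}+h_U$. By monotonicity,
$$\|h\|_A\le\|x_{U^c}\|_A+\|h_U\|_A\le\sigma_k(x)_A+d_{10\kappa s}\|h\|_2 .$$
Inserting (i) proves (ii).

(iii) By decomposability, $S$ maximizes $\|x^*_S\|_A$ among the sets of weight at most $k$. Hence
$$\|x_S\|_A\ge\|x_S^*\|_A-\|h_S\|_A\ge\|x^*_\Lambda\|_A-\|h_S\|_A\ge\|x_\Lambda\|_A-\|h_\Lambda\|_A-\|h_S\|_A .$$
It follows that
$$\|x-x_S^*\|_A=\|h_S\|_A+\|x\|_A-\|x_S\|_A\le\sigma_k(x)_A+3d_k\|h\|_2 .$$
Inserting (i) completes the proof. □

**Proof of Corollary 1.** We use a packing argument as in Ref. [9]. Let $b\ge1$, and consider a union of groups with at most $bk$ coordinates. Split it into the least possible number $p$ of group $k$-sparse sets. If $p\ge2$, any two parts together have more than $k$ coordinates, so $pk/2<bk$. Thus $p\le2b$ in all cases. By the Cauchy–Schwarz inequality, every $z$ supported on this union satisfies
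$$\|z\|_A\le d\sqrt{2b}\,\|z\|_2. \tag{8}$$

(a) Take the size weights, $s=k$, $L=1+\delta_k$ and $\mu=L/(1+\delta)$. Then $\kappa=1+\delta$, $15\kappa k\le\beta k$ and $1/\mu\le1+\delta$. The hypothesis says exactly that $\mu\le1-\delta_{\beta k}$, so Theorem 2 applies. Decomposability gives $\|v\|_A\ge c\sum_i\|v[i]\|_2$, whence $\Gamma_0\le\sqrt\alpha/c$. By (8), $d_{10\kappa k}\le d\sqrt{20\kappa}$. Parts (i) and (ii) yield the stated constants, since $2\sqrt{20}<9$.

(b) Take unit weights, $s=k$, $L=1+\delta_{k\alpha}$ and $\mu=L/(1+\delta)$. At most $15\kappa k$ groups contain at most $\beta k\alpha$ coordinates, so Theorem 2 applies by (4). Now $\Gamma_0\le1/c$, and (8) gives $d_{10\kappa k}\le d\sqrt{20\kappa\alpha}$. Finally, $\sigma_k(x)_A\le\sigma_{k,\mathcal G}(x)_A$, because a group $k$-sparse set consists of at most $k$ groups. □

**Proof of Corollary 2.** Taking $z=0$ and $e=0$ gives $\Delta(0)=0$. Taking $e=-\Phi z$ then gives $\|z\|_2\le D\|\Phi z\|_2$ on $\Sigma_K$. Apply (5) with $(\mu,L)=(D^{-2},1)$. □

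## 3. Sharpness Results

In Section 3.1 we bound the constants of an arbitrary decoder from below. In Section 3.2 we show that the GOMP cannot match the guarantee of the WGOMP.

### 3.1. Optimality of the Constants

**Theorem 4.** *Let $\|\cdot\|_A$ be monotone, $\bar\omega\le k\le s$ and $0<\mu<L$. Put*
$$K=15\kappa s,\qquad\eta=\frac{1-\kappa^{-1/2}}3,\qquad N=\frac K{\eta^2},\qquad\lambda=\frac{\eta\,\Gamma_{N+2k}}{\sqrt{15s}},$$
*and assume that $\omega([g])>N+2k$. Among the matrices with the one-sided GRIP of order $K$ and constants $(\mu,L)$:*

*(a) There is one for which, whatever the decoder, (2) forces $D_1\ge\lambda$ and (3) forces $D_3\ge\max\{1,d_k\lambda\}$. If the norm is decomposable, (3) forces $D_3\ge1+d_k\lambda$.*

*(b) There is one for which, whatever the decoder, (2) forces $D_2\ge1/\sqrt\mu$ and (3) forces $D_4\ge d_k/\sqrt\mu$.*

**Proof.** Choose $z\in\Sigma_k$ with $\|z\|_2=1$ and $\|z\|_A=d_k$, and let $T=\mathrm{Gsupp}(z)$.

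For (b), take $\Phi=\sqrt\mu\,I$. Either inequality implies $\Delta(0)=0$. Applying it to $x=z$ and $e=-\Phi z$ gives the claim.

For (a), we first construct a flat vector supported outside $T$. Put $\Gamma=\Gamma_{N+2k}>0$, and choose $f$ with $\|f\|_A=1$ and $\sigma_{N+2k}(f)_\omega=\Gamma$. The set $\mathrm{Gsupp}(f)\setminus T$ has weight greater than $N$. Order it so that the ratios $\|f[i]\|_2/\sqrt{\omega_i}$ do not increase. Let $B$ be its shortest initial segment with $\omega(B)\ge N$, and let $\rho$ be the smallest ratio in $B$. Note that $\omega(T\cup B)\le N+2k$.

Form $w$ from $f$ by deleting the blocks in $T$ and shrinking each block in $B$ until its ratio equals $\rho$. All ratios of $w$ are at most $\rho$, and $w=f$ outside $T\cup B$. Therefore
$$\|w\|_A\le1,\qquad\|w\|_\omega\ge\max\{\Gamma,\rho N\},\qquad\|w\|_2^2\le\rho\|w\|_\omega\le\|w\|_\omega^2/N .$$
The vector $v=\sqrt K\,w/\|w\|_\omega$ thus satisfies
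$$\|v\|_\omega=\sqrt K,\qquad\|v\|_2\le\eta,\qquad\|v\|_A\le\sqrt K/\Gamma. \tag{9}$$

Next we construct the matrix. Let $a[i]=\sqrt{\omega_i/K}\,v[i]/\|v[i]\|_2$ for $i\in\mathrm{Gsupp}(v)$, and let $a[i]=0$ otherwise. Then $\langle a,v\rangle=1$, $\langle a,z\rangle=0$, and
$$|\langle a,u\rangle|\le\sqrt{t/K}\,\|u_{T^c}\|_2\qquad(u\in\Sigma_t). \tag{10}$$
Put $b=\eta\sqrt\kappa$ and define
$$\Psi u=u-\langle a,u\rangle(v-bz),\qquad\Phi=\sqrt\mu\,\frac{1+b}{1-\eta}\,\Psi .$$

Let $u\in\Sigma_K$. By (9) and (10), $\|\Psi u\|_2\ge\|(\Psi u)_{T^c}\|_2\ge(1-\eta)\|u_{T^c}\|_2$. Hence
$$\|u\|_2\le\|\Psi u\|_2+(\eta+b)\|u_{T^c}\|_2\le\frac{1+b}{1-\eta}\|\Psi u\|_2=\frac{\|\Phi u\|_2}{\sqrt\mu}.$$
Applying (10) with $t=s$ gives
$$\|\Psi[i]\|_{2\to2}\le1+\frac{\eta+b}{\sqrt{15\kappa}}\le1+\eta.$$
Since $1+b=\sqrt\kappa(1-2\eta)$ and $(1-2\eta)(1+\eta)\le1-\eta$, we obtain $\|\Phi[i]\|_{2\to2}^2\le\kappa\mu=L$. So $\Phi$ has the required one-sided GRIP.

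Finally, $\Phi v=\Phi(bz)$. A decoder satisfying (2) or (3) recovers $bz\in\Sigma_k$ exactly from noiseless data. Its error at $x=v$, $e=0$ is therefore $bz-v$. The two summands have disjoint group supports, so
$$\|bz-v\|_2\ge b,\qquad\|bz-v\|_A\ge\max\{\|v\|_A,\,bd_k\}.$$
For a decomposable norm, $\|bz-v\|_A=\|v\|_A+bd_k$. Since $\sigma_k(v)_A\le\|v\|_A$ and $b/\|v\|_A\ge b\Gamma/\sqrt K=\lambda$, part (a) follows. □

For $\kappa\ge2$ we have $\eta>1/11$ and $N+2k\le1600\kappa s$. The constants of Theorem 2(i) and (iii) then agree with these lower bounds up to absolute factors, apart from the index of $\Gamma$. The index can matter for norms that single out a few groups. It does not matter in the following standard cases.

- For $\|\cdot\|_A=\|\cdot\|_\omega$, a vector with constant ratios shows that $1-t/\omega([g])\le\Gamma_t\le1$. So $\Gamma_t\ge1/2$ when $\omega([g])\ge2t$.
- For the $l_1$-norm and the size weights, $\sqrt\alpha/2\le\Gamma_t\le\sqrt\alpha$ whenever the groups of size $\alpha$ cover at least $2t$ coordinates. To see this, put a single entry $1$ in each such group.

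In particular, the factor $\sqrt\alpha$ that remains in Corollary 1(a) reflects a real obstruction. A small two-sided GRIP constant does not remove it, because on $\Sigma_K$
$$\|\Psi u-u\|_2\le(\eta+b)\|u\|_2=\frac{\kappa-1}{3\sqrt\kappa}\|u\|_2,$$
and $\kappa>1$ may be fixed as close to one as we please.

### 3.2. Comparison with the GOMP

We use two standard facts, valid for $t>0$; see Ref. [15], Chapters 8 and 9. For a $p\times q$ standard Gaussian matrix with $p\ge q$, each of the singular value bounds
$$s_{\min}\ge\sqrt p-\sqrt q-t,\qquad s_{\max}\le\sqrt p+\sqrt q+t \tag{11}$$
fails with probability at most $\exp(-t^2/2)$. The norm of a standard Gaussian vector in $\mathbb R^m$ exceeds $\sqrt m+t$ with probability at most $\exp(-t^2/2)$.

**Theorem 5.** *Let $\Phi$ have independent $\mathcal N(0,1/m)$ entries.*

*(a) Suppose that $|G_i|\le\omega_i\le s$ for all $i$, that $\sum_i\exp(-\omega_i)\le s$, and that $m\ge12400\,s$. With probability at least $1-2\exp(-m/400)$, the decoder $\mathrm{WGOMP}_{16s}$ satisfies all conclusions of Theorem 2 with $\mu=2/3$ and $\kappa=2$.*

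*(b) Let $4\le\alpha\le k$, and let $\mathcal G$ consist of $k$ singletons and $k$ groups of size $\alpha$. Let $x$ equal one on the singletons and zero elsewhere, and let $y=\Phi x$. If $m\le k\alpha/64$, then with probability at least $1-3k^2\exp(-\alpha/32)$ the GOMP reaches a zero residual without selecting any singleton.*

**Proof.** (a) We use a counting argument as in Ref. [10]. The number of sets $S$ with $\omega(S)\le30s$ is at most
$$\sum_{S\subseteq[g]}\exp(30s-\omega(S))=\exp(30s)\prod_i\big(1+\exp(-\omega_i)\big)\le\exp(31s).$$
Each of them corresponds to at most $30s\le m/400$ columns. Apply (11) with $t=\sqrt m/10$. All singular values of all these submatrices lie in $[0.85,1.15]$, except with probability at most $2\exp(31s-m/200)\le2\exp(-m/400)$. This gives the one-sided GRIP of order $30s$ with constants $(2/3,4/3)$.

(b) Put $\gamma=\sqrt{\alpha/m}$. Let $\phi_1,\dots,\phi_k$ be the singleton columns, and put $\xi_j=\phi_j-y/k$. The Gaussian vector $\xi_j$ is uncorrelated with $y=\sum_j\phi_j$. Hence it is independent of the pair formed by $y$ and the large blocks. Its covariance is at most $I/m$.

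Run the GOMP on $y$ using only the large groups, and call the residuals $\tilde r^l$. They depend only on $y$ and the large blocks. Consider three events.

1. For every $r\in\mathbb R^m$, some large group satisfies $\|\Phi[i]^*r\|_2\ge\frac\gamma2\|r\|_2$.
2. $\|y\|_2\le k\gamma/4$.
3. $|\langle\xi_j,\tilde r^l\rangle|<\frac\gamma4\|\tilde r^l\|_2$ for all $j\le k$ and all nonzero residuals $\tilde r^l$ with $l<k$.

The first holds if the transposed matrix of large blocks has $s_{\min}\ge\sqrt k\,\gamma/2$. By (11) with $t=3\sqrt{k\alpha}/8$, it fails with probability at most $\exp(-9k\alpha/128)$. Since $\sqrt{m/k}\,y$ is standard Gaussian, the second fails with probability at most $\exp(-k\alpha/128)$. By conditioning on $y$ and the large blocks, the third fails with probability at most $2k^2\exp(-\alpha/32)$. As $k\ge4$, the sum is at most $3k^2\exp(-\alpha/32)$.

Assume that all three events occur. By the first, the restricted run reaches a zero residual within $k$ steps. Before that time,
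$$|\langle\phi_j,\tilde r^l\rangle|\le\frac{\|y\|_2}k\|\tilde r^l\|_2+|\langle\xi_j,\tilde r^l\rangle|<\frac\gamma2\|\tilde r^l\|_2 ,$$
so some large group beats every singleton. By induction on $l$, the full GOMP coincides with the restricted run. □

For the partition in (b), the size weights satisfy the conditions of (a) with $s=k$. Take $\alpha=k$, so that $n=k^2+k$. The WGOMP then recovers all group $k$-sparse signals from $O(k)$ measurements. The GOMP fails on one fixed signal with as many as $k^2/64$ measurements.

The example also shows that the factor $\alpha$ in (4) is needed. Fix $\delta\in(0,1)$ and take $m=\lfloor k\alpha/64\rfloor$. There are $4^k$ unions of groups. By (11) with $t=\delta\sqrt m/10$, the GRIP constant of order $\lfloor\delta^2m/100\rfloor$ is at most $\delta$, except with probability at most $2\cdot4^k\exp(-\delta^2m/200)$. So when $\alpha/\ln k$ is large enough, the GOMP can fail although the GRIP holds with constant $\delta$ at an order proportional to $\delta^2k\alpha$.

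## 4. Conclusions

Normalizing the greedy step by the group sizes lowers the required isometry order from $k\alpha$ to $k$, which the GOMP cannot achieve. The resulting error bounds need only a lower isometry bound and bounded blocks, and they hold for all monotone norms at once. For decomposable norms and $\kappa\ge2$, the constants in Theorem 2(i) and (iii) are optimal among all decoders, up to absolute factors and the index of $\Gamma$.

We have not optimized the numerical constants. It would be of interest to close the gap between the two indices of $\Gamma$, and to treat overlapping groups.

## Appendix A

We prove three lemmas needed for Theorem 3. The first extends the lower isometry bound to vectors that are not sparse. For unit weights and singleton groups, such inequalities were derived from Maurey's sampling method by Oliveira [16] and by Lecué and Mendelson ([13], Lemma 2.7). With unequal weights, identically distributed samples may have too large a total weight, so we sort the groups and sample in strata.

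**Lemma A1.** *Let $R>0$, and let $\Phi$ have the one-sided GRIP of order $Q+R+\bar\omega$ with constants $(\mu,L)$. Then, for all $u\in\Sigma_Q$ and $v\in\mathbb R^n$,*
$$\mu\|u+v\|_2^2\le\|\Phi(u+v)\|_2^2+\frac LR\|v\|_\omega^2 .$$

**Proof.** We may assume that $v\ne0$. For $i\in\mathrm{Gsupp}(v)$ put
$$p_i=\frac{R\,\|v[i]\|_2}{\sqrt{\omega_i}\,\|v\|_\omega},\qquad\text{so that}\qquad\sum_i\omega_ip_i=R,\qquad\sum_i\frac{\|v[i]\|_2^2}{p_i}=\frac{\|v\|_\omega^2}R .$$
Starting at zero, place consecutive half-open intervals $J_i$ of lengths $p_i$, in order of nonincreasing $\omega_i$. For $t\in J_i$ let $Z(t)=v_{\{i\}}/p_i$ and $w(t)=\omega_i$. Beyond the last interval let both functions vanish.

Let $U_j$, $j\ge0$, be independent and uniform on $[j,j+1)$, and put $V=\sum_jZ(U_j)$. The sum is finite, and $\mathbb EV=\int_0^\infty Z(t)\,dt=v$. By independence,
$$\mathbb E\|\Phi(V-v)\|_2^2\le\sum_j\mathbb E\|\Phi Z(U_j)\|_2^2\le L\int_0^\infty\|Z(t)\|_2^2\,dt=\frac LR\|v\|_\omega^2 .$$
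Since $w$ is nonincreasing, every outcome satisfies
$$\omega(\mathrm{Gsupp}(V))\le\sum_{j\ge0}w(U_j)\le\bar\omega+\sum_{j\ge1}\int_{j-1}^jw(t)\,dt=\bar\omega+R .$$
Thus $u+V\in\Sigma_{Q+R+\bar\omega}$. By Jensen's inequality,
$$\mu\|u+v\|_2^2\le\mu\,\mathbb E\|u+V\|_2^2\le\mathbb E\|\Phi(u+V)\|_2^2=\|\Phi(u+v)\|_2^2+\mathbb E\|\Phi(V-v)\|_2^2 ,$$
and the lemma follows. □

From now on we work under the hypotheses of Theorem 3. Every iterate satisfies $\omega(I_l)\le M+\bar\omega$. Lemma A1 with $u=x_T-x^l$ and $v=x-x_T$ therefore gives
$$\mu\|x-x^l\|_2^2\le\|\Phi(x-x^l)\|_2^2+L\sigma^2/R. \tag{A1}$$
Put $a_i=\|x[i]\|_2$ and $t_+=\max\{t,0\}$, and define
$$\tau_l=\max_i\frac{\|\Phi[i]^*r^l\|_2}{\sqrt{\omega_i}},\qquad F_l=\|r^l\|_2^2-\|e\|_2^2-\frac{L\sigma^2}R,$$
$$\psi(\tau)=2\sigma\tau+\sum_{i\in T}\big(2\sqrt{\omega_i}\,a_i\tau-\mu a_i^2\big)_+\qquad(\tau\ge0).$$

The second lemma is the usual bound for the gain in one step.

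**Lemma A2.** *Every step of the algorithm satisfies $F_l-F_{l+1}\ge\omega_{i_{l+1}}\tau_l^2/L$.*

**Proof.** Let $i=i_{l+1}$ and $\zeta=\Phi[i]^*r^l$, so that $\|\zeta\|_2^2=\omega_i\tau_l^2$. Adding $\zeta/L$ to the block $i$ of $x^l$ gives a vector admissible in the least squares step. Hence
$$\|r^{l+1}\|_2^2\le\|r^l-\Phi[i]\zeta/L\|_2^2\le\|r^l\|_2^2-\|\zeta\|_2^2/L .\qquad\square$$

The third lemma shows that a large residual forces a large correlation.

**Lemma A3.** *Every iterate satisfies $F_l\le\psi(\tau_l)$.*

**Proof.** Let $h=x-x^l$. Since $e=r^l-\Phi h$,
$$\|r^l\|_2^2-\|e\|_2^2=2\langle r^l,\Phi h\rangle-\|\Phi h\|_2^2. \tag{A2}$$
We have $\Phi[i]^*r^l=0$ for $i\in I_l$, and $h[i]=x[i]$ for $i\notin I_l$. Consequently,
$$\langle r^l,\Phi h\rangle\le\tau_l\Big(\sigma+\sum_{i\in T\setminus I_l}\sqrt{\omega_i}\,a_i\Big),\qquad\|h\|_2^2\ge\sum_{i\in T\setminus I_l}a_i^2 .$$
Together with (A1) and (A2), this yields
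$$F_l\le2\sigma\tau_l+\sum_{i\in T\setminus I_l}\big(2\sqrt{\omega_i}\,a_i\tau_l-\mu a_i^2\big)\le\psi(\tau_l).\qquad\square$$

## Appendix B

**Proof of Theorem 3.** Let $x^*=x^q$. Inequality (7) is (A1) with $l=q$. Inequality (6) states that $F_q\le4L\sigma^2/(M-4\kappa\omega(T))$, so we may assume that $F_q>0$.

Since $\psi(0)=0$, Lemma A3 gives $\tau_q>0$. The algorithm therefore stopped because $\omega(I_q)\ge M$.

The function $\psi$ is continuous, piecewise linear and not identically zero. It is unbounded, and strictly increasing where it is positive. Hence for each $F>0$ there is a unique $\varphi(F)>0$ with $\psi(\varphi(F))=F$, and $\varphi$ is increasing.

By Lemma A2, $F_0\ge\dots\ge F_q>0$. By Lemma A3, $\tau_l\ge\varphi(F)$ whenever $0<F\le F_l$. Thus, for $l<q$,
$$\frac{\omega_{i_{l+1}}}L\le\frac{F_l-F_{l+1}}{\tau_l^2}\le\int_{F_{l+1}}^{F_l}\frac{dF}{\varphi(F)^2}.$$
Put $t=\varphi(F_q)$. Summing over $l$ and substituting $F=\psi(\tau)$, we get
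$$\frac ML\le\int_{F_q}^\infty\frac{dF}{\varphi(F)^2}=\int_t^\infty\frac{\psi'(\tau)}{\tau^2}\,d\tau .$$
Adding $F_q/t^2=t^{-2}\int_0^t\psi'(\tau)\,d\tau$ to both sides gives
$$\frac ML+\frac{F_q}{t^2}\le\int_0^\infty\frac{\psi'(\tau)}{\max\{\tau,t\}^2}\,d\tau. \tag{A3}$$

We estimate the right side term by term. The term $2\sigma\tau$ of $\psi$ contributes exactly $4\sigma/t$. A term with $i\in T$ and $a_i>0$ vanishes up to $t_i=\mu a_i/(2\sqrt{\omega_i})$ and has slope $2\sqrt{\omega_i}\,a_i$ afterwards. It contributes at most
$$\int_{t_i}^\infty\frac{2\sqrt{\omega_i}\,a_i}{\tau^2}\,d\tau=\frac{4\omega_i}\mu ,$$
whatever the size of $a_i$. Terms with $a_i=0$ contribute nothing. So the right side of (A3) is at most $4\sigma/t+4\omega(T)/\mu$, and
$$F_q\le4\sigma t-\frac{M-4\kappa\omega(T)}L\,t^2\le\frac{4L\sigma^2}{M-4\kappa\omega(T)} .$$
The last step maximizes the quadratic in $t$. This proves (6). □
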